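\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\cond}[1]{\textup{(#1)}}

\title{Time Reversal as Transposition:\\
Why Is a Stable Exponential Service Chain\\
in Equilibrium at the Top Level?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs cross a service chain in one direction only, yet their total number can look the same forwards and backwards in time. Casamayor Pujol, Rouska and Sedlak proved this for stationary chains of exponential single-server FIFO stages, with unlimited buffers and Poisson input below the slowest service rate. It is the substantial part of their theorem that such chains are in top-level operational equilibrium for load control whenever the time scales are separated. Their proof combines Weber's interchangeability theorem with the time reversal of the whole network. We give a direct proof of the full theorem that uses neither. Given the arrival times, the departure times from an initially empty chain have a determinantal density, and reversing time transposes the matrix. The determinant is of a known type. We verify it from the forward equation, for all stages at once, using only the product rule and the vanishing of a determinant with two equal columns. Weber's theorem becomes a corollary.
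\end{abstract}

\section{Introduction}\label{sec:intro}

An operator who monitors a chain of services often sees only its total work in progress (WIP), the number $N$ of jobs that have entered and not yet left. \citet{crs2026} ask when such an aggregate predicts the response to a control change, and define \emph{top-level operational equilibrium} (TLOE) for that purpose. Their main positive result, their Theorem~2, concerns a stable chain of exponential servers with Poisson input. It says that $N$ is the minimal sufficient statistic for the load and that the stationary process $N$ is time-reversible.

Sufficiency is read off the stationary law. Reversibility is harder: with two or more stages, $N$ is not Markov and the full state is not reversible. The existing proof goes through a second network. Run backwards, the chain is a chain with its stages in the opposite order \citep{kelly1979}, and the order of exponential stages does not affect the output \citep{weber1979}. The difficulty lies in the second statement. Its short proofs exchange two neighbouring stages, by a coupling for example, and then iterate. This leaves a natural question: \textbf{can the law of $N$ be written in a form whose symmetry in time is visible, without reversing the network or moving any stage?}

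It can. Let $f$ be the density of the time that a lone job spends in the chain. If jobs enter an empty chain at times $a_1<\dots<a_m$, their departure times $d_1<\dots<d_m$ have density
\[
\det\big[f^{(j-i)}(d_j-a_i)\big]_{i,j=1}^m ,
\]
where negative orders denote integrals. Rows are arrivals and columns are departures. Time reversal exchanges the two, so it leaves the determinant unchanged.

\subsection*{Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{A short derivation of the density} (Section~\ref{sec:density}). For an initially empty chain of exponential FIFO stages with unlimited buffers, one differentiation verifies the determinant, whatever the number of stages and their rates (Lemma~\ref{lem:det}).
\item \textbf{A direct proof of the tandem theorem} (Section~\ref{sec:reversal}). For Poisson input below the slowest service rate, transposition gives the reversibility of the stationary WIP (Proposition~\ref{prop:rev}). The full statement of \citet[Theorem~2]{crs2026} follows (Theorem~\ref{thm:tandem}).
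\end{enumerate}

\paragraph{What is taken from earlier work.} The theorem, and the calculation behind its sufficiency part, are those of \citet{crs2026}. Determinants of this form are due to \citet{schutz1997} and \citet{warren2007}, as is the idea of checking an evolution equation through coinciding rows or columns. The formula of Lemma~\ref{lem:det} is known in last-passage percolation \citep{johansson2010,fitzgerald2020,johansson2022}. What we add is its derivation by following the jobs through the chain, and its use to read off reversibility. We have not found this argument in the literature.

\paragraph{Scope.} We reprove the theorem for the same model, with no additional assumption. Beyond the forward equation, the only probabilistic result quoted in the proof is the convergence of an ergodic Markov chain to its stationary law. The other theorem of \citet{crs2026}, on resolution, is elementary and is recalled with a proof in Appendix~\ref{app:resolution}.

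\section{Setting and background}\label{sec:setting}

\subsection{The chain and its stationary law}

There are $K\ge1$ stages in series. Stage $k$ has one server, an unlimited buffer and first-in-first-out (FIFO) discipline. Its service times are exponential with rate $\mu_k>0$. All service times are independent of each other and of the arrivals. The state is the vector of occupancies $x=(n_1,\dots,n_K)$, and $N(x)=\sum_kn_k$.

With Poisson arrivals of rate $0<\lambda<\min_k\mu_k$, the state $X(t)$ is an irreducible Markov chain with bounded rates. We write $N(t)=N(X(t))$. The stationary law is the product form of \citet{jackson1963},
\begin{equation}\label{eq:pi}
\pi(x)=\prod_{k=1}^K(1-\rho_k)\rho_k^{n_k},\qquad \rho_k=\lambda/\mu_k .
\end{equation}
Indeed, the flow into $x$ by a job joining stage $k$ is $\mu_k\one\{n_k>0\}\pi(x)$, the flow into $x$ by a job leaving the chain is $\lambda\pi(x)$, and these add up to the flow out of $x$. An irreducible chain with bounded rates and a stationary law $\pi$ has transition probabilities satisfying
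\begin{equation}\label{eq:ergodic}
P_t(x,y)\longrightarrow\pi(y)\quad\text{as }t\to\infty,\qquad\text{for all }x,y
\end{equation}
\citep[Theorem~3.6.2]{norris1997}. Averages under $\pi$ are written $\avg{\cdot}$.

\subsection{A lone job}

Let $g_k(u)$ be the probability that a job alone in the chain is at stage $k$ a time $u$ after its arrival. With $\mu_0=0$ and $g_0=0$,
\begin{equation}\label{eq:lone}
g_k'=\mu_{k-1}g_{k-1}-\mu_kg_k\quad\text{on }[0,\infty),\qquad g_k(0)=\one\{k=1\}.
\end{equation}
Then $f=\mu_Kg_K$ is the density of the sum of its $K$ service times.

For $u\ge0$, let $g_k^{(q)}(u)$ be the $q$-th derivative if $q\ge0$, and the $|q|$-fold integral from $0$ if $q<0$. Set $g_k^{(q)}(u)=0$ for $u<0$, and $f^{(q)}=\mu_Kg_K^{(q)}$. In particular, \emph{negative orders vanish at all arguments $u\le0$}. On $(0,\infty)$ the derivative of $g_k^{(q)}$ has two expressions:
\begin{align}
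\big(g_k^{(q)}\big)'&=g_k^{(q+1)} &&\text{always},\label{eq:shift}\\
\big(g_k^{(q)}\big)'&=\mu_{k-1}g_{k-1}^{(q)}-\mu_kg_k^{(q)} &&\text{if }q\ge0\text{ or }k\ge2.\label{eq:move}
\end{align}
The second is \eqref{eq:lone}, differentiated or integrated. Integration leaves no constant when $k\ge2$, because then $g_k(0)=0$.

\subsection{Top-level operational equilibrium}

\begin{definition}[\citealp{crs2026}]\label{def:tloe}
Let the stationary law $\pi_\theta>0$ of $X$ depend differentiably on controls $\theta$ in an open connected set $\Theta$. The system is in TLOE at $\theta$, for an aggregate $\Phi$ and an observation window, if three conditions hold.
\begin{description}[leftmargin=1.2em,font=\normalfont\bfseries]
\item[(S)] The system is ergodic and stationary over the window. The time scales of local events, of relaxation, of observation and of drift are separated, in that order.
\item[(F)] Throughout $\Theta$, the score $\partial_{\theta_i}\ln\pi_\theta(x)$ of each control depends on $x$ only through $\Phi(x)$. This score, which is centred, is called the \emph{conjugate} of the control.
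\item[(R)] At $\theta$, the stationary processes $(\Phi(X(t)))_{t\in\R}$ and $(\Phi(X(-t)))_{t\in\R}$ have the same law.
\end{description}
\end{definition}

Load control means $\theta=\ln\lambda$, ranging over an open interval of stable values.

\section{Service chains}\label{sec:chains}

\subsection{The departure times have a determinantal density}\label{sec:density}

\begin{lemma}\label{lem:det}
Let $m$ jobs enter the empty chain at fixed times $a_1<\dots<a_m$. Their departure times take values in $\{d_1<\dots<d_m,\ d_j>a_j\text{ for all }j\}$, and on this set they have the joint density
\begin{equation}\label{eq:det}
D(a,d)=\det\big[f^{(j-i)}(d_j-a_i)\big]_{i,j=1}^m .
\end{equation}
\end{lemma}

\begin{proof}
Fix $d$ in this set, with all $2m$ times $a_i,d_j$ distinct. At time $t$, let $r=\#\{i:a_i\le t\}$ and $\ell=\#\{j:d_j\le t\}$. Jobs do not overtake, so the jobs $\ell+1,\dots,r$ occupy stages $\kappa=(k_{\ell+1}\ge\dots\ge k_r)$. Let $p(t,\kappa)$ be the density of the event that exactly $\ell$ jobs have left by time $t$, at times $d_1,\dots,d_\ell$, and that the others are at $\kappa$.

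Call job $j$ \emph{last} if it is at the back of its queue, that is, if $j=r$ or $k_j>k_{j+1}$. Let $\kappa^j$ be $\kappa$ with job $j$ moved back one stage. Before $a_1$ we have $p=1$. From then on, by the Markov property, $p$ is determined by three rules:
\begin{align}
p(t,(\kappa,k))&=\one\{k=1\}\,p(t-,\kappa) &&\text{at an arrival},\label{eq:A}\\
p(t,\kappa)&=\mu_K\,p(t-,(K,\kappa)) &&\text{at a departure},\label{eq:D}\\
\partial_tp(t,\kappa)&=\sum_{j\text{ last}}\big[\mu_{k_j-1}\,p(t,\kappa^j)-\mu_{k_j}\,p(t,\kappa)\big] &&\text{in between}.\label{eq:M}
\end{align}
Equation \eqref{eq:M} is the forward equation, a finite linear system. A job that has just changed stage is last, which gives the gain terms (absent when $k_j=1$). Each busy stage has exactly one last job, which gives the loss terms.

Let $W(t,\kappa)$ be the determinant of the $r\times r$ matrix whose $(i,j)$ entry is
\[
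f^{(j-i)}(d_j-a_i)\quad\text{if }j\le\ell,\qquad\qquad g_{k_j}^{(j-i)}(t-a_i)\quad\text{if }j>\ell .
\]
Before $a_1$ it is the empty determinant, $1$. We check that $W$ obeys the three rules.

\emph{Arrival.} At $t=a_r$ the matrix gains a row and a column. The off-diagonal entries of the new row have negative order and argument at most $0$, so they vanish. The diagonal entry is $g_k(0)=\one\{k=1\}$. This gives \eqref{eq:A}.

\emph{Departure.} At $t=d_\ell$, the entries $g_K^{(\ell-i)}(d_\ell-a_i)$ of column $\ell$ are replaced by $f^{(\ell-i)}(d_\ell-a_i)$, so the column is multiplied by $\mu_K$. This gives \eqref{eq:D}.

\emph{In between.} Differentiate $W$ one column at a time. Only the columns $j>\ell$ depend on $t$. If $j$ is not last, then $k_j=k_{j+1}$, so by \eqref{eq:shift} the derivative of column $j$ \emph{is} column $j+1$, and the term vanishes. If $j$ is last, then either $k_j\ge2$, or $j=r$ and all the orders $j-i$ are non-negative. In both cases \eqref{eq:move} applies, and the term is $\mu_{k_j-1}W(t,\kappa^j)-\mu_{k_j}W(t,\kappa)$. This gives \eqref{eq:M}.

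Hence $p=W$ at all times. After $d_m$, this is \eqref{eq:det}.
\end{proof}

For example, take one stage of rate $\mu$ and two jobs with $a_2<d_1$. The determinant is
\[
\mu^2e^{-\mu(d_1-a_1)}e^{-\mu(d_2-a_2)}+\mu^2e^{-\mu(d_2-a_1)}\big(1-e^{-\mu(d_1-a_2)}\big)=\mu^2e^{-\mu(d_2-a_1)},
\]
as expected for a server that works without a break from $a_1$ to $d_2$.

\subsection{Time reversal transposes the matrix}\label{sec:reversal}

\begin{proposition}\label{prop:rev}
With Poisson arrivals of rate $\lambda<\min_k\mu_k$, the stationary process $(N(t))_{t\in\R}$ is time-reversible.
\end{proposition}

\begin{proof}
Let $Z_s$ be the event that the chain is empty at times $-s$ and $s$. On $Z_s$, the path of $N$ over $[-s,s]$ is described by its $m\ge0$ arrival times $a$ and its $m$ departure times $d$. By Lemma~\ref{lem:det}, these have density
\[
\pi(0)\,\lambda^me^{-2\lambda s}\,D(a,d).
\]
The reversed path has arrival times $a'_i=-d_{m+1-i}$ and departure times $d'_j=-a_{m+1-j}$. The map $(a,d)\mapsto(a',d')$ preserves the set of possible paths and Lebesgue measure. If $M$ is the matrix in \eqref{eq:det}, the matrix of the reversed path has entries
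\[
f^{(j-i)}(d'_j-a'_i)=f^{(j-i)}(d_{m+1-i}-a_{m+1-j})=M_{m+1-j,\;m+1-i}.
\]
This is the transpose of $M$, with both rows and columns listed backwards. So $D(a',d')=D(a,d)$, and on $Z_s$ the law of the path is invariant under reversal.

To remove $Z_s$, fix times $t_1<\dots<t_h$ and values $y_1,\dots,y_h$. Let $E=\{N(t_i)=y_i\text{ for all }i\}$ and $E'=\{N(-t_i)=y_i\text{ for all }i\}$. Fixed times are almost surely not jump times, so we have shown that $\Prob(E\cap Z_s)=\Prob(E'\cap Z_s)$ for $s>\max_i|t_i|$. By the Markov property,
\[
\Prob(E\cap Z_s)=\sum_{x,x'}\pi(0)\,P_{s+t_1}(0,x)\;\Prob\big(E,\,X(t_h)=x'\mid X(t_1)=x\big)\;P_{s-t_h}(x',0).
\]
The sum is over the finitely many states with $N(x)=y_1$ and $N(x')=y_h$. By \eqref{eq:ergodic} it tends to $\pi(0)^2\,\Prob(E)$ as $s\to\infty$. The same holds for $E'$, so $\Prob(E)=\Prob(E')$.
\end{proof}

\begin{theorem}[Theorem~2 of \citealp{crs2026}]\label{thm:tandem}
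Consider the chain of Section~\ref{sec:setting}, with any number of stages, Poisson input of rate $\lambda<\min_k\mu_k$, and the single control $\theta=\ln\lambda$. Then $N$ is the minimal sufficient statistic for $\theta$, the conjugate is $N-\avg{N}$, and the stationary process $N$ is time-reversible. Thus $\Phi=N$ satisfies \cond{F} and \cond{R} at every stable load, and the chain is in TLOE over any window that satisfies \cond{S}.
\end{theorem}

\begin{proof}
By \eqref{eq:pi},
\[
\pi_\theta(x)=e^{\theta N(x)}\prod_k(1-\rho_k)\prod_k\mu_k^{-n_k}.
\]
This factorisation shows that $N$ is sufficient. The score is $N(x)-\sum_k\rho_k/(1-\rho_k)=N(x)-\avg{N}$, which gives the conjugate and \cond{F}. If a sufficient statistic takes the same value at $x$ and $x'$, then $\pi_\theta(x)/\pi_\theta(x')$ does not depend on $\theta$. This ratio is a constant times $e^{\theta(N(x)-N(x'))}$, so $N(x)=N(x')$. Hence $N$ is minimal. Condition \cond{R} is Proposition~\ref{prop:rev}.
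\end{proof}

This completes the proof. The theorem on which the earlier argument relied can now be read off the same formula.

\begin{corollary}[\citealp{weber1979}]\label{cor:weber}
For an initially empty chain and arrivals independent of the services, the joint law of the arrival and departure times does not depend on the order of the stages.
\end{corollary}

\begin{proof}
Condition on the arrival times. The first $m$ departures are unaffected by later jobs. If the arrival times are distinct, the density \eqref{eq:det} involves the rates only through $f$, the density of a sum of independent variables, and a sum does not depend on the order of its terms. Ties follow by a limit, since for fixed service times the departure times are continuous in the arrival times.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{The route through interchangeability.} Weber's theorem was reproved by \citet{lehtonen1986}, \citet{anantharam1987} and \citet{tsoucas1987}. The simplest version we know is the coupling of Tsoucas and Walrand, in the form given by \citet[Section~2.6]{martin2010}. One service process is fed into the other, and the unused services are transferred between them. An extension of Burke's theorem shows that this exchanges the two rates, and a pathwise argument shows that it preserves the output. Neighbouring rates can also be exchanged by an intertwining operator \citep{petrov2022}. Each of these arguments compares two systems, and must be combined with the reversed network to reach reversibility. Table~\ref{tab:compare} lists the steps.

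\begin{table}[ht]
\centering\small
\caption{Steps needed to prove that the stationary WIP is reversible.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & \citet{crs2026}, with the coupling proof of Weber's theorem & This paper\\
\midrule
Core identity & Extension of Burke's theorem, and pathwise invariance of the output & Lemma~\ref{lem:det}\\
From two stages to $K$ & Repeated exchange of neighbours & Not needed\\
Reversal & Compute the reversed network and identify it with a reordered chain & Transpose the matrix\\
Stationarity & Convergence to $\pi$ & Convergence to $\pi$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Determinantal formulas.} \citet{schutz1997} found the first formula of this kind, for the totally asymmetric exclusion process, and \citet{warren2007} found its Brownian analogue. \citet{povolotsky2011} treat particles observed at unequal times. The closest result to Lemma~\ref{lem:det} is \citet[Theorem~2.1 and Remark~2.7]{johansson2010}, which in queueing terms covers equal geometric or exponential servers. Its proof establishes a one-stage identity by induction, then composes stages by repeated summation by parts and the Cauchy--Binet formula. Unequal exponential rates are treated by \citet{fitzgerald2020} and \citet{johansson2022}, and \citet{dieker2008} obtain related kernels from the Robinson--Schensted--Knuth correspondence. Our proof needs no composition of stages, because it advances in time with the whole chain at once.

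\paragraph{Time-dependent behaviour of chains.} \citet{dieker2010} use a determinant indexed by the stages to study transition probabilities and relaxation times. The determinant used here is indexed by the jobs, and it describes an entire path of $N$. This is why time reversal acts on it so simply.

\section{Limitations and open problems}\label{sec:limitations}

\begin{enumerate}[leftmargin=*]
\item \textbf{An identity in law.} The coupling proof gives more than Corollary~\ref{cor:weber}: a single coupling serves all arrival processes, and it extends to several job classes \citep{martin2010}. Our argument constructs no coupling.
\item \textbf{The model is unchanged.} Lemma~\ref{lem:det} uses exponential service, unlimited buffers and the absence of overtaking. It does not address the questions of \citet{crs2026} on branching networks or processor sharing.
\item \textbf{Condition \cond{S} is a hypothesis.} As in the original theorem, separation of time scales is assumed of the observation window.
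\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

In an exponential service chain that starts empty, the law of the departures given the arrivals is one determinant, built from the passage time of a lone job. Arrivals index its rows and departures its columns. For stable Poisson input, the reversibility of the total WIP is the invariance of this determinant under transposition. Together with the product form, this proves the tandem theorem.

\appendix
\section{The resolution theorem}\label{app:resolution}

This is Theorem~1 of \citet{crs2026}. It is not used above, and the argument is theirs in condensed form. In the setting of Definition~\ref{def:tloe}, on a countable state space, let $T_\Theta(x)$ be the class of all $x'$ for which $\pi_\theta(x)/\pi_\theta(x')$ is constant on $\Theta$.

\begin{proposition}
Some aggregate satisfies \cond{F} on $\Theta$ and \cond{R} at $\theta$ if and only if $T_\Theta(X)$ is time-reversible at $\theta$. In that case $T_\Theta$ is such an aggregate, and it is a function of every other one.
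\end{proposition}

\begin{proof}
Two states have the same scores throughout $\Theta$ exactly when the logarithm of their probability ratio has zero gradient. Since $\Theta$ is connected, this means that they have the same value of $T_\Theta$. So $\Phi$ satisfies \cond{F} if and only if $T_\Theta$ is a function of $\Phi$. A function of a reversible process is reversible, and all the claims follow.
\end{proof}

\end{document}
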